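\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ks}{\kappa_*}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hh}{\widehat{h}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\title{The Exact Agreement of Implicit Biases\\ on Separable Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

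\begin{document}

\maketitle

\begin{abstract}
On separable data, different optimizers maximize the margin in different norms.
We determine how many Gaussian samples in dimension $d$ it takes for two such norms to select exactly the same linear classifier.
For a random teacher, the threshold has order $d^{5/2}$ for two distinct $\ell_p$ norms with finite exponents, and order $d^3/\sqrt{\log d}$ if one exponent is infinite; we also find the limiting probability of agreement at the threshold.
For all norms within a fixed factor of the Euclidean norm to agree at once, order $d^3$ samples are necessary and sufficient.
\end{abstract}

\section{Introduction}

A linearly separable training set admits many perfect classifiers, and the training algorithm decides which one is returned. For losses with exponential tails this choice is well understood. Gradient descent (GD) maximizes the $\ell_2$ margin \citep{soudry18}. Coordinate descent with small steps maximizes the $\ell_1$ margin, and steepest descent in a general norm maximizes the margin in that norm \citep{telgarsky13,gunasekar18}. Mirror descent with an $\ell_p$ potential leads to the $\ell_p$ margin \citep{sun22}, and full-batch Adam, with decaying steps and no stability constant, leads to the $\ell_\infty$ margin \citep{zhang24}. For AdaGrad the norm is a weighted Euclidean norm whose weights depend on the data \citep{qian19}.

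Distinct optimization problems can still have the same solution. One instance has been studied in depth. When the dimension $d$ is much larger than the sample size $n$, the hard-margin support vector machine (SVM) is exactly the minimum-norm least squares solution, so the choice of \emph{loss} has no effect \citep{muthukumar21,hsu21}. For isotropic Gaussian features the transition occurs at $d\approx 2n\log n$ \citep{ardeshir21}.

Much less is known about when the choice of \emph{optimizer} has no effect. The closest result is that of \citet{qian19}. They note that AdaGrad and GD have the same limit when the feasible set of the SVM has a corner that is smallest in every coordinate, and they argue that this has positive probability, without estimating the probability. The insensitivity of a vertex solution to small changes of the objective is also classical in linear programming \citep{mangasarian79}. Precise asymptotics for $\ell_2$ and $\ell_1$ max-margin classifiers are available when $n$ is proportional to $d$ \citep{montanari19,deng19,liang22}, but they describe margins and test errors, and do not address equality. To our knowledge the following questions have remained open, even for Gaussian data. Do different implicit biases ever produce the same classifier with high probability? If so, how large must the sample be?

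\subsection{Our Contribution}

We answer both questions for Gaussian inputs labeled by a linear teacher.

\begin{itemize}
\item We show that two fixed norms start to agree at $n\asymp T d^{5/2}$, where $T$ measures the difference between their normalized gradients. We compute the limiting probability of agreement throughout the transition (Theorem \ref{thm:main}). For a random teacher, the biases of GD and coordinate descent merge at $n\asymp d^{5/2}$, and those of GD and Adam merge at $n\asymp d^3/\sqrt{\log d}$.
\item We show that all norms within a fixed factor of the Euclidean norm, including norms chosen after seeing the data, start to agree at $n\asymp d^3$ (Theorem \ref{thm:uniform}). In particular, AdaGrad and GD have the same limit with probability tending to one once $n\gg d^3$.
\item We derive an exact formula for the law of the support vectors on the event that there are $d$ of them. It shows that this event becomes likely at $n\asymp d^{3/2}$ (Theorem \ref{thm:facet}), and it reduces the results above to facts about independent random variables.
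\end{itemize}

Our derivation uses the Blaschke--Petkantschin formulas. Such changes of variables are standard in the probabilistic analysis of the simplex method \citep{borgwardt87,spielman04}, where they control how close a ray comes to the boundary of the facet that it meets. The scale $d^{3/2}$ in Lemma \ref{lem:gauge} also appears in Borgwardt's count of pivots for Gaussian constraints. In our problem the labels truncate the distribution of the support vectors at a random level, and the main work is to handle this truncation exactly. We then use Le Cam's notion of contiguity \citep[Chapter 6]{vdv98}.

\subsection{Paper Organization}

Section 2 defines the model and the notion of agreement. Section 3 describes the law of the support vectors, derives the probability of agreement, and applies the result to particular norms and optimizers. Section 4 lists what remains open. All proofs are in the Appendix.

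\section{Problem Setup}

We observe $n$ labeled points $(x_i,y_i)\in\R^d\times\{-1,1\}$, where $d\ge3$.

\medskip
\noindent{\bf Assumption 1.} The inputs $x_1,\dots,x_n$ are independent standard Gaussian vectors.

\medskip
\noindent{\bf Assumption 2.} The labels are $y_i=\operatorname{sign}\ip{w_*}{x_i}$. The \emph{teacher} $w_*$ is a unit vector, either deterministic or random and independent of the inputs.

\medskip
Put $z_i=y_ix_i$. The margin of a unit vector $u$ is $h(u)=\min_i\ip{u}{z_i}$, and the points attaining this minimum are called \emph{tight}. Given a norm $N$, we call $u$ \emph{$N$-optimal} if it maximizes $h(u)/N(u)$. Equivalently, $u$ is the direction of a solution of
\begin{equation}\label{eq:svm}
\min_w\ N(w)\qquad\text{subject to}\quad \ip{w}{z_i}\ge1,\quad i=1,\dots,n .
\end{equation}
Two norms \emph{agree} if they have a common optimal direction. The problem is to find the probability that they do. A known or unknown invertible input covariance $\Sigma$ can be absorbed by replacing each norm $N$ with $N(\Sigma^{-1/2}\,\cdot\,)$ and transforming the teacher accordingly.

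We write $\hu$ for the unique Euclidean optimal direction and $\hh=h(\hu)$. The tight points of $\hu$ are the \emph{support vectors}. If $N$ is differentiable at the unit vector $u$, its \emph{tilt} there is
\[
\tau_N(u)=\frac{\nabla N(u)}{N(u)}-u .
\]
The tilt is orthogonal to $u$, and it vanishes for the Euclidean norm.

Unless stated otherwise, limits are taken as $d\to\infty$, and $n$, the teacher and the norms may depend on $d$. We write $a\ll b$ if $a/b\to0$. The symbols $O_P$ and $o_P$ mean bounded in probability and tending to zero in probability. We use $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector and $\ind$ for an indicator. The standard Gaussian density on $\R^k$ is $\varphi_k$, with $\varphi=\varphi_1$, and $\Phi$ is the distribution function of $\varphi$. Finally, let
\[
c=\sqrt{2/\pi},\qquad G(\kappa)=\kappa\Phi(\kappa)+\varphi(\kappa),
\]
and let $\ks$ be the unique positive solution of
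\begin{equation}\label{eq:kappa}
\kappa^2G(\kappa)=\varphi(\kappa)
\end{equation}
(see Lemma \ref{lem:moments}). Numerically, $\ks\approx0.639$ and $G_*:=G(\ks)\approx0.797$.

\section{The Agreement of Max-Margin Directions}

\subsection{The Law of the Support Vectors}

For a unit vector $u$ with $h=h(u)>0$, define
\[
\Delta(u)=\conv\{z_i-hu:\ z_i\text{ is tight}\}\subset u^\perp .
\]
Interiors of such sets are always taken in $u^\perp$. The optimality conditions for \eqref{eq:svm} take the following form.

\begin{lemma}\label{lem:kkt}
Let $u$ be a unit vector with $h=h(u)>0$.

(i) If $N$ is differentiable at $u$, then $u$ is $N$-optimal if and only if $h\tau_N(u)\in\Delta(u)$.

(ii) If $h(g/N(u)-u)\in\inte\Delta(u)$ for some subgradient $g$ of $N$ at $u$, then $u$ is the only $N$-optimal direction.
\end{lemma}

Thus $0\in\Delta(\hu)$, and agreement depends on how far one can move from the origin before leaving $\Delta(\hu)$.

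Let $\F_N$ be the event that some unit vector $u$ has positive margin $h$ and exactly $d$ tight points, that $N$ is differentiable at $u$, and that $h\tau_N(u)\in\inte\Delta(u)$. By Lemma \ref{lem:kkt} there is at most one such $u$. For the Euclidean norm we write $\F$. Up to a null set, $\F$ is the event that there are exactly $d$ support vectors (Lemma \ref{lem:null}).

We need coordinates on $u^\perp$. Let $\theta$ be the angle between $u$ and $w_*$, and write
\[
w_*=u\cos\theta+e\sin\theta,\qquad e\in u^\perp,\quad \|e\|=1 .
\]
Identify $u^\perp$ with $\R^{d-1}$ through an orthonormal basis that starts with $e$ and depends measurably on $(w_*,u)$. A vector in $u^\perp$ is then written $y=(y_1,y_\perp)\in\R\times\R^{d-2}$. On $\F_N$, let $\Xi$ be the $d\times(d-1)$ matrix whose rows $\xi_1,\dots,\xi_d$ are the vectors $z_i-hu$ for the tight points, in the order of their indices. We call $(w_*,u,h,\Xi)$ the \emph{configuration}.

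We compare the configuration on $\F$ with one made from independent parts. For $\kappa,\sigma>0$, define
\[
\nu_\kappa(s,r)=\frac{\varphi(s+r-\kappa)}{G(\kappa)}\quad(s,r>0),
\qquad
F(\kappa,\sigma)=\int_{-\infty}^{\kappa\sigma}2\varphi(y)\Phi(y/\sigma)\,dy .
\]
The function $\nu_\kappa$ is a probability density, and $F(\kappa,\cdot)$ is an increasing bijection from $(0,\infty)$ to $(0,1)$ (Lemmas \ref{lem:moments} and \ref{lem:F}). For $n\ge d$, let $\Q$ be the law under which the following objects are independent:
\begin{itemize}
\item the teacher $w_*$, together with a uniform unit vector $v$ in $w_*^\perp$;
\item pairs $(s_i,r_i)$, $i=1,\dots,d$, each with density $\nu_{\ks}$;
\item a variable $q$ with the $\mathrm{Beta}(d,n-d+1)$ distribution;
\item a standard Gaussian vector $\zeta\in\R^{d-2}$;
\item a square matrix $W$ of order $d-2$, with density $\det(W)^2/(d-2)!$ relative to the standard Gaussian law.
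\end{itemize}
From these objects we form
\[
\kappa=\frac{\ip{s}{r}}{\|s\|_1},\qquad t=r-\kappa\one ,
\]
so that $t\perp s$. Let $\sigma$ solve $F(\kappa,\sigma)=q$, let $\theta=\arctan\sigma$, and let the columns of $O$ be an orthonormal basis of $\{s,t\}^\perp$. The configuration under $\Q$ is
\begin{equation}\label{eq:config}
u=w_*\cos\theta+v\sin\theta,\qquad h=\kappa\sigma,\qquad
\Xi=\Big[\ t\ ,\ \ \frac{t\zeta^T}{\|t\|}+OW\ \Big].
\end{equation}
Here $\Xi^Ts=0$, so $s$ plays the role of the dual variables of the SVM. The vector $r$ lists the margins of the support vectors under the teacher, divided by $\sin\theta$.

\begin{lemma}\label{lem:exact}
For $n\ge d\ge3$ and every nonnegative measurable function $f$ of the configuration,
\[
\E[\ind_\F\, f]=\E_\Q[\Lambda R f],
\]
where
\[
\Lambda=\frac{2\|t\|^2}{d}\prod_{i=1}^d\frac{\nu_\kappa(s_i,r_i)}{\nu_{\ks}(s_i,r_i)},
\qquad
R=\frac{\big(cG(\kappa)e^{-h^2/2}\cos\theta\big)^d\,\sigma^{d-1}}{F(\kappa,\sigma)^{d-1}\,\partial_\sigma F(\kappa,\sigma)} .
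\]
\end{lemma}

The factor $\Lambda$ is essentially a likelihood ratio in an exponential family, evaluated at a random parameter. Its limit in distribution turns out to have mean exactly one. Since $\PP(\F)\le1$, no mass can be left elsewhere, so the next lemma needs no tail estimate for $\Lambda$.

\begin{lemma}\label{lem:contig}
Let $n\ge d$.

(i) Under $\Q$, the variables $\Lambda$ are uniformly integrable and $\E_\Q\Lambda\to1$.

(ii) Under $\Q$, we have $\kappa\to\ks$ in probability and $\sigma\ge(1+o_P(1))\,d/(cG_*n)$. If $n\gg d$, then $\sigma=(1+o_P(1))\,d/(cG_*n)$.

(iii) If $n\gg d^{3/2}$, then $\E_\Q|\Lambda R-\Lambda|\to0$.

(iv) If $A_d$ are sets of configurations with $\Q(A_d)\to0$, then $\PP(\F\cap A_d)\to0$.
\end{lemma}

\begin{theorem}\label{thm:facet}
If $d^3/n^2\to x\in[0,\infty]$, then
\[
\PP(\text{there are exactly $d$ support vectors})\to\exp\Big(-\frac{\pi x}{4G_*^2}\Big).
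\]
If $x=0$, then the margin and the test error $\theta/\pi$ of $\hu$ satisfy
\[
\hh=(1+o_P(1))\frac{\ks d}{cG_*n},\qquad
\frac{\theta}{\pi}=(1+o_P(1))\frac{d}{\sqrt{2\pi}\,G_*n}.
\]
\end{theorem}

The constant $1/(\sqrt{2\pi}G_*)\approx0.5005$ matches the value of about $0.50$ obtained by the replica method for large $n/d$ \citep{opper90,engel01}.

\subsection{The Probability of Agreement}

Given a configuration, let $J$ be the gauge of the simplex $\Delta=\conv\{\xi_1,\dots,\xi_d\}$:
\[
J(y)=\inf\{\lambda>0:\ y\in\lambda\Delta\}.
\]
A vector $y$ lies in $\Delta$ exactly when $J(y)\le1$. The labels compress the simplex in the direction $e$, and the appropriate length on $u^\perp$ is
\[
|y|_*=\big(y_1^2/\ks^2+\|y_\perp\|^2\big)^{1/2}.
\]
It satisfies $\|y\|\le|y|_*\le\|y\|/\ks$. From now on, $\chi$ denotes the length of a standard Gaussian vector in $\R^3$.

\begin{lemma}\label{lem:gauge}
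Let $n\ge d$, and let $y\in u^\perp$ be a measurable function of $(w_*,u)$ with $|y|_*=1$. For every $j>0$, both $\Q(J(y)\le jd^{3/2})$ and $\E_\Q[\Lambda\,\ind\{J(y)\le jd^{3/2}\}]$ converge to
\[
\E\exp\Big(-\frac{\Phi(\ks)}{2\sqrt{2\pi}\,\ks G_*\,j\,\chi}\Big).
\]
\end{lemma}

So the origin is at distance of order $d^{-3/2}$ from the boundary of $\Delta$ along a prescribed direction. A tilt of length $T$ moves it by $hT\asymp Td/n$. The two distances are comparable when $n\asymp Td^{5/2}$.

To compare two non-Euclidean norms, we show that the simplex of the first one, after recentering, looks like the Euclidean simplex.

\begin{lemma}\label{lem:shift}
Let $N$ be a deterministic norm. Suppose that $n\gg d^{3/2}$ and $d^2\|\tau_N(\hu)\|/n\to0$ in probability. Then $\PP(\F_N)\to1$. Moreover, the law of
\[
\big(w_*,\ u,\ h,\ \Xi-h\one\tau_N(u)^T\big)\quad\text{on }\F_N
\]
and the law of the configuration on $\F$ are at total variation distance $o(1)$.
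\end{lemma}

We can now state the main result. Define
\[
\Psi(x)=\E\, e^{-C_*x/\chi}=\sqrt{\frac2\pi}\int_0^\infty a^2e^{-a^2/2-C_*x/a}\,da,
\qquad C_*=\frac{\Phi(\ks)}{4G_*^2}\approx0.291 .
\]
This function decreases continuously from $\Psi(0)=1$ to $\Psi(\infty)=0$.

\begin{theorem}\label{thm:main}
Let $N$ and $N'$ be deterministic norms, put $T=|\tau_{N'}(\hu)-\tau_N(\hu)|_*$, and suppose that
\[
\frac{Td^{5/2}}{n}\to x\in[0,\infty]\quad\text{in probability.}
\]

(i) If $n\gg d^{3/2}$ and $d^2\|\tau_N(\hu)\|/n\to0$ in probability, then
\[
\PP(N\text{ and }N'\text{ agree})\to\Psi(x).
\]
Outside an event of probability $o(1)$, agreement implies that each of the two norms has only one optimal direction.

(ii) If $N$ is the Euclidean norm and $x=\infty$, then the probability of agreement tends to zero without any further condition on $n$.
\end{theorem}

No smoothness is assumed: a deterministic norm is almost surely differentiable at $\hu$. When $N$ is Euclidean, the condition on $\tau_N$ in part (i) holds trivially.

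\subsection{Factors Affecting the Threshold}

\subsubsection{The Choice of Norms}

\begin{example}\label{ex:lp}
Let the teacher be uniform on the sphere. By rotation invariance, $\hu$ is uniform, and given $\hu$ the vector $e$ is a uniform unit vector in $\hu^\perp$. Hence $T=(1+o_P(1))\|\tau_{N'}(\hu)-\tau_N(\hu)\|$. Write $\hu=g/\|g\|$ with $g$ standard Gaussian. For $N=\ell_p$ with $p<\infty$, the $j$th coordinate of $\nabla N(\hu)/N(\hu)$ is
\[
\|g\|\operatorname{sign}(g_j)|g_j|^{p-1}/\|g\|_p^p .
\]
Fix distinct $p,p'\in[1,\infty)$. By the law of large numbers, $T$ converges in probability to the constant $T_{p,p'}>0$ given by
\[
T_{p,p'}^2=\E\bigg(\frac{|g_1|^{p-1}}{\E|g_1|^p}-\frac{|g_1|^{p'-1}}{\E|g_1|^{p'}}\bigg)^2 .
\]
For instance, $T_{1,2}^2=\pi/2-1$. For $N'=\ell_\infty$, the vector $\nabla N'(\hu)/N'(\hu)$ has length $1/\|\hu\|_\infty=(1+o_P(1))\sqrt{d/(2\log d)}$. Applying Theorem \ref{thm:main} along subsequences gives, for $n\gg d^2$,
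\begin{align*}
\PP(\ell_p\text{ and }\ell_{p'}\text{ agree})&=\Psi\Big(\frac{T_{p,p'}\,d^{5/2}}{n}\Big)+o(1),\\
\PP(\ell_p\text{ and }\ell_\infty\text{ agree})&=\Psi\Big(\frac{d^3}{n\sqrt{2\log d}}\Big)+o(1).
\end{align*}
For $p=2$, both formulas hold for every sequence $n$.
\end{example}

The same limits therefore describe the probability that two optimizers which maximize these margins have the same limiting direction. In the range $d^2\ll n\ll d^{5/2}$, Lemma \ref{lem:shift} shows that the $\ell_1$ and $\ell_2$ classifiers have asymptotically the same joint law with the teacher. On a given sample they are nevertheless different with probability tending to one.

\subsubsection{Sparsity of the Teacher}

\begin{example}
Let $w_*$ have $k\le d/2$ nonzero entries, each equal to $\pm k^{-1/2}$, and let $n\gg d^{3/2}$. By Theorem \ref{thm:facet}, $\|\hu-w_*\|_1\le\sqrt d\,\theta=o_P(1)$. The tilt of the $\ell_1$ norm has squared length $d/\|\hu\|_1^2-1$, which is therefore of order $d/k$. Hence $\ell_1$ and $\ell_2$ agree with probability tending to one if $n\gg d^3/\sqrt k$, and with probability tending to zero if $n\ll d^3/\sqrt k$.
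\end{example}

\subsubsection{Norms that Depend on the Data}

An adaptive method selects its norm after seeing the sample, so its tilt could point toward the nearest face of $\Delta(\hu)$. Let $\rho$ be the radius of the largest ball in $\hu^\perp$ that is centered at the origin and contained in $\Delta(\hu)$.

\begin{lemma}\label{lem:radius}
For every sequence $n$, we have $\rho/\hh=O_P(n/d^3)$. If $n\gg d^{3/2}$, then also $\hh/\rho=O_P(d^3/n)$.
\end{lemma}

We say that $N$ has \emph{distortion} at most $K$ if, for some $a>0$, we have $a\|w\|\le N(w)\le Ka\|w\|$ for all $w$.

\begin{theorem}\label{thm:uniform}
Let $K>1$, possibly depending on $d$.

(i) If $n\gg d^3\sqrt{K^2-1}$ and $n\gg d^{3/2}$, then with probability tending to one, $\hu$ is the only optimal direction of every norm with distortion at most $K$.

(ii) If $n\ll d^3\sqrt{K^2-1}$, then with probability tending to one, some norm with distortion at most $K$ disagrees with the Euclidean norm.
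\end{theorem}

As an application, consider AdaGrad on the loss $\mathcal L(w)=\frac1n\sum_i\log(1+e^{-\ip{w}{z_i}})$, started at $w(0)=0$:
\[
w_j(k+1)=w_j(k)-\eta\,\frac{\partial_j\mathcal L(w(k))}{b_j(k)},\qquad
b_j(k)^2=\epsilon+\sum_{l\le k}\partial_j\mathcal L(w(l))^2 .
\]

\begin{proposition}\label{prop:ada}
Fix $\epsilon>0$ and $0<\eta\le\sqrt\epsilon$. Suppose that $n\gg d^3$, or that the teacher is uniform and $n\gg d^{5/2}\sqrt{\log d}$. Then, with probability tending to one,
\[
\lim_{k\to\infty}\frac{w(k)}{\|w(k)\|}=\hu .
\]
\end{proposition}

\section{Conclusion}

On separable Gaussian data, the choice among the standard max-margin biases stops affecting the classifier after polynomially many samples. Three scales govern this. The SVM solution becomes a vertex of its feasible set at $n\asymp d^{3/2}$. That vertex survives a prescribed tilt of constant size from $n\asymp d^{5/2}$ on, and it survives all such tilts from $n\asymp d^3$ on.

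We have not found the limiting probability inside the last transition. The conditions in Proposition \ref{prop:ada} are only sufficient, and the true threshold for AdaGrad may be lower. Our exact formula also relies on Gaussian inputs, and we do not know whether the three exponents persist for other distributions.

\newpage
\begin{center}
{\Large\bf Appendix}
\end{center}

We use the affine and linear Blaschke--Petkantschin formulas for hyperplanes \citep[Theorems 7.2.7 and 7.2.1]{schneider08}. In both, unit vectors carry the unnormalized surface measure.

For the affine formula, write $d$ points of $\R^d$ as $z_i=hu+\xi_i$, with $u$ a unit vector, $h>0$ and $\xi_i\in u^\perp$. Then
\begin{equation}\label{eq:bp1}
dz_1\cdots dz_d=|\det[\one,\Xi]|\ d\xi_1\cdots d\xi_d\,dh\,du .
\end{equation}
For the linear formula, let $a$ be the unit normal, chosen in a fixed hemisphere, to the $d-1$ columns of $\Xi\in\R^{d\times(d-1)}$. Then
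\begin{equation}\label{eq:bp2}
d\Xi=\det(\Xi^T\Xi)^{1/2}\ d_a\Xi\ da ,
\end{equation}
where $d_a\Xi$ is Lebesgue measure on $(a^\perp)^{d-1}$.

\begin{proof}[Proof of Lemma \ref{lem:kkt}]
The constraints in \eqref{eq:svm} are linear. Hence $u/h$ is a solution if and only if some subgradient $g$ of $N$ at $u$ can be written as $\sum\lambda_iz_i$, with the sum over the tight points and $\lambda_i\ge0$. Taking the inner product with $u$ gives $\sum\lambda_i=N(u)/h$. The condition therefore says that $hg/N(u)$ is a convex combination of the tight points. This proves (i).

In (ii), the tight points span $\R^d$ and all the $\lambda_i$ can be chosen positive. Every feasible $w$ satisfies $N(w)\ge\ip{g}{w}\ge\sum\lambda_i=N(u/h)$. Equality forces $\ip{w}{z_i}=1$ for all tight points, so $w=u/h$.
\end{proof}

\begin{applemma}\label{lem:null}
Let $n\ge1$ and let $N$ be a deterministic norm. Almost surely:

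(i) $N$ is differentiable at $\hu$, and $\hu\ne\pm w_*$;

(ii) if $\F$ fails, there are fewer than $d$ support vectors;

(iii) if $\F$ fails and $\tau_N(\hu)\neq0$, then $\hu$ is not $N$-optimal.
\end{applemma}

\begin{proof}
Given $w_*$, the $z_i$ are independent with density $2\varphi_d(z)\ind\{\ip{w_*}{z}>0\}$. Their joint law is absolutely continuous with respect to that of $n$ standard Gaussian vectors conditioned on their convex hull missing the origin. It suffices to argue under this second law, which is rotation invariant.

Under it $\hu$ is uniform. A norm is differentiable at almost every point of the sphere, which gives (i). Almost surely no $d+1$ points lie on an affine hyperplane. By \eqref{eq:bp1}, almost surely no $d$ points have $0$ on the boundary of $\conv\{\xi_i\}$. Since $0\in\Delta(\hu)$, this gives (ii).

With fewer than $d$ support vectors, $\Delta(\hu)$ spans a proper subspace of $\hu^\perp$, because it contains $0$ and has affine dimension at most $d-2$. Given $\hu$, the law of this subspace is invariant under rotations of $\hu^\perp$. It therefore contains a prescribed nonzero vector with probability zero. Now (iii) follows from Lemma \ref{lem:kkt}.
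\end{proof}

\begin{applemma}\label{lem:moments}
Each $\nu_\kappa$ is a probability density. Equation \eqref{eq:kappa} has a unique positive solution, and $\ks<1$. Let $(s,r)$ have density $\nu_{\ks}$, and put $V=s+r$ and $A(\kappa)=\kappa^2/2+\log G(\kappa)$. Then
\begin{gather*}
\E V=A'(\ks)=\frac1{\ks},\qquad \operatorname{Var}V=A''(\ks),\qquad \E s=\frac1{2\ks},\qquad \E s^2=1,\\
\E\, s(r-\ks)=0,\qquad \E(r-\ks)^2=\ks^2,\qquad \operatorname{Cov}\big(2\ks s(r-\ks),V\big)=1-2\ks^2 .
\end{gather*}
Both $s$ and $r$ have the bounded density $a\mapsto\Phi(\ks-a)/G_*$ on $(0,\infty)$.
\end{applemma}

\begin{proof}
Let $M_j=\int_0^\infty a^j\varphi(a-\kappa)\,da$. Then $M_0=\Phi(\kappa)$ and $M_1=G(\kappa)$, and integration by parts gives $M_{j+1}=\kappa M_j+jM_{j-1}$ for $j\ge1$.

Substituting $s=UV$ and $r=(1-U)V$ shows that $\nu_\kappa$ has mass one. It also shows that $U$ is uniform on $(0,1)$ and independent of $V$, and that $V$ has density
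\[
a\varphi(a-\kappa)/G(\kappa)=a\varphi(a)e^{\kappa a-A(\kappa)},\qquad a>0 .
\]
This is an exponential family, so $\E V=A'(\kappa)=\kappa+\Phi(\kappa)/G(\kappa)$ and $\operatorname{Var}V=A''(\kappa)>0$. Thus $\kappa A'(\kappa)$ increases strictly from $0$ to $\infty$. The equation $\kappa A'(\kappa)=1$ is equivalent to \eqref{eq:kappa}. Its solution is less than one because $A'(\kappa)>\kappa$.

At $\kappa=\ks$, the identity $\E V^j=M_{j+1}/M_1$ and the recursion give
\[
\E V=1/\ks,\qquad \E V^2=3,\qquad \E V^3=3\ks+3/\ks .
\]
Since $\E U=1/2$, $\E U^2=1/3$ and $\E U(1-U)=1/6$, we get $\E s=\E r=1/(2\ks)$, $\E s^2=\E r^2=1$ and $\E sr=1/2$. Also,
\[
\E[s(r-\ks)V]=\tfrac16\E V^3-\tfrac12\ks\E V^2=\frac1{2\ks}-\ks .
\]
The stated moments follow. Integrating $\nu_{\ks}$ over one variable gives the marginal density.
\end{proof}

We record the consequences that we need. Under $\Q$, the law of large numbers and the finiteness of second moments give, in probability,
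\begin{equation}\label{eq:lln}
\kappa\to\ks,\quad \frac{\|s\|_1}{d}\to\frac1{2\ks},\quad \frac{\|s\|^2}{d}\to1,\quad \frac{\|t\|^2}{d}\to\ks^2,\quad
\frac{\|s\|_\infty+\|t\|_\infty}{\sqrt d}\to0 .
\end{equation}
The marginal density is continuous and is largest at zero, where its value is $f_0=\Phi(\ks)/G_*>0$. Hence $\Q(\min_is_i<\delta/d)\le f_0\delta$ and $\E_\Q[s_1^{-2}\ind\{s_1\ge\delta/d\}]\le f_0d/\delta$ for all $\delta>0$, and
\begin{equation}\label{eq:small}
\min_is_i=O_P(1/d),\qquad \sum_is_i^{-2}=O_P(d^2),\qquad \max_i\big(s_i^{-1}+r_i^{-1}\big)=O_P(d).
\end{equation}

\begin{applemma}\label{lem:F}
Let $\kappa,\sigma>0$, $h=\kappa\sigma$ and $\theta=\arctan\sigma$. If the unit vector $u$ makes angle $\theta$ with $w_*$, then $\PP(\ip{u}{z_1}\le h\mid w_*)=F(\kappa,\sigma)$. The map $F(\kappa,\cdot)$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, and
\begin{gather}
\partial_\sigma F=c\,e^{-h^2/2}\Big(\kappa\Phi(\kappa)+\frac{\varphi(\kappa)}{1+\sigma^2}\Big),\label{eq:dF}\\
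cG(\kappa)e^{-h^2/2}\,\theta\le F\le cG(\kappa)\,\sigma,\label{eq:Fbounds}\\
\big(e^{-h^2/2}\cos\theta\big)^d\le R\le\frac{e^{-(d-1)\theta^2/6}}{\cos\theta}.\label{eq:Rbounds}
\end{gather}
\end{applemma}

\begin{proof}
The condition $\ip{w_*}{z}>0$ reads $\ip{e}{z}>-\ip{u}{z}/\sigma$. So $\ip{u}{z_1}$ has density $2\varphi(y)\Phi(y/\sigma)$, which proves the first claim. Differentiation gives
\[
\partial_\sigma F=2\kappa\varphi(h)\Phi(\kappa)-\frac2{\sigma^2}\int_{-\infty}^hy\,\varphi(y)\varphi(y/\sigma)\,dy .
\]
The integral equals $-\varphi(h)\varphi(\kappa)/(1+\sigma^{-2})$, and \eqref{eq:dF} follows. By dominated convergence, $F\to0$ as $\sigma\to0$ and $F\to1$ as $\sigma\to\infty$.

By \eqref{eq:dF},
\[
cG(\kappa)e^{-h^2/2}\cos^2\theta\le\partial_\sigma F\le cG(\kappa).
\]
Integrating in $\sigma$ gives \eqref{eq:Fbounds}, since $e^{-\kappa^2\sigma^2/2}$ is decreasing in $\sigma$. Substituting the upper bounds for $F$ and $\partial_\sigma F$ into the definition of $R$ gives the left side of \eqref{eq:Rbounds}. The lower bounds give $R\le(\sin\theta/\theta)^{d-1}/\cos\theta$. Finally, $\sin\theta/\theta\le e^{-\theta^2/6}$ on $(0,\pi)$.
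\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Condition on $w_*$.

\emph{Step 1: the density of the configuration.} For any deterministic norm $N$, the event $\F_N$ is a disjoint union over the $\binom nd$ possible sets of tight points. The other $n-d$ points must have margin greater than $h$. By \eqref{eq:bp1}, the configuration on $\F_N$ has density
\begin{equation}\label{eq:densN}
p(u,h,\Xi)\ \ind\{h\tau_N(u)\in\inte\conv\{\xi_1,\dots,\xi_d\}\},
\end{equation}
where, with $t$ denoting the first column of $\Xi$,
\begin{multline}\label{eq:p}
p(u,h,\Xi)=\binom nd\big(ce^{-h^2/2}\big)^d\,\PP(\ip{u}{z_1}>h\mid w_*)^{n-d}\,|\det[\one,\Xi]|\\
\times\prod_{i=1}^d\varphi_{d-1}(\xi_i)\,\ind\{h\cos\theta+t_i\sin\theta>0\}.
\end{multline}

\emph{Step 2: the columns of $\Xi$.} Take $N$ Euclidean. The indicator in \eqref{eq:densN} says that $\Xi$ has rank $d-1$ and that its columns are orthogonal to a unit vector $a$ with positive entries. Since $\ip{a}{t}=0$, the constraints in \eqref{eq:p} force $\theta<\pi/2$. Put $\sigma=\tan\theta$ and $\kappa=h/\sigma$. Those constraints then say that $r=t+\kappa\one$ has positive entries.

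Write the last $d-2$ columns of $\Xi$ as $t\zeta^T/\|t\|+OW$, where the columns of $O$ are an orthonormal basis of $\{a,t\}^\perp$. Then
\[
\det(\Xi^T\Xi)^{1/2}=\|t\|\,|\det W|,\qquad |\det[\one,\Xi]|=\|a\|_1\|t\|\,|\det W| .
\]
On $a^\perp$, the function $\varphi_d$ is $(2\pi)^{-1/2}$ times the standard Gaussian density of $a^\perp$. A standard Gaussian matrix of order $d-2$ has mean squared determinant $(d-2)!$. So by \eqref{eq:bp2}, the measure $|\det[\one,\Xi]|\prod_i\varphi_{d-1}(\xi_i)\,d\Xi$ becomes
\[
(d-2)!\,(2\pi)^{-(d-2)/2}\,\|a\|_1\|t\|^2\varphi_d(t)\ dt\,da
\]
times the law of $(\zeta,W)$ under $\Q$. Here $dt$ is Lebesgue measure on $a^\perp$.

\emph{Step 3: three substitutions.} Let $\omega_k$ be the area of the unit sphere of $\R^k$. First, write $u=w_*\cos\theta+v\sin\theta$. Then $du\,dh$ is the uniform law of $v$ times
\[
\omega_{d-1}\sin^{d-2}\theta\ d\theta\,dh=\omega_{d-1}\,\sigma^{d-1}\cos^d\theta\ d\sigma\,d\kappa .
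\]
Second, for fixed $a$, the map $(\kappa,t)\mapsto r$ is a linear bijection from $\R\times a^\perp$ to $\R^d$, with $dr=\|a\|_1\,d\kappa\,dt$. Its inverse has $\kappa=\ip{a}{r}/\|a\|_1$, which is positive whenever $r$ has positive entries. Third, $da$ is the image of $\omega_d\varphi_d(s)\,ds$ under the map $s\mapsto s/\|s\|$.

\emph{Step 4: the product form.} The duplication formula for the gamma function gives $\omega_d\,\omega_{d-1}(d-2)!=2(2\pi)^{d-1}$. The numerical constants from Steps 2 and 3 therefore multiply to $2(2\pi)^{d/2}$. Because $s\perp t$,
\[
(2\pi)^{d/2}\varphi_d(s)\varphi_d(t)=\varphi_d(s+t)=G(\kappa)^d\prod_{i=1}^d\nu_\kappa(s_i,r_i).
\]
So the measure on $(\sigma,s,r)\in(0,\infty)^{1+2d}$ is
\[
2\binom nd\big(cG(\kappa)e^{-h^2/2}\cos\theta\big)^d\sigma^{d-1}\big(1-F(\kappa,\sigma)\big)^{n-d}\,\|t\|^2\prod_{i=1}^d\nu_\kappa(s_i,r_i)\ d\sigma\,ds\,dr .
\]
For fixed $(s,r)$, substitute $q=F(\kappa,\sigma)$. Dividing by the Beta density $d\binom ndq^{d-1}(1-q)^{n-d}$ and by $\prod_i\nu_{\ks}(s_i,r_i)$ leaves $\Lambda R$.
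\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contig}]
(i) The law of $\Lambda$ does not depend on $n$. Fix $d$ for the moment and let $n\to\infty$. Then $q\to0$, so $\sigma\to0$, and $R\to1$ in probability by \eqref{eq:Rbounds}. Since $\E_\Q[\Lambda R]=\PP(\F)\le1$, Fatou's lemma gives $\E_\Q\Lambda\le1$ for every $d$.

Now let $d\to\infty$. Put $V_i=s_i+r_i$ and
\[
X_i=\big(2\ks s_i(r_i-\ks),\ V_i-1/\ks\big),\qquad Z=(Z_1,Z_2)=d^{-1/2}\sum_{i=1}^dX_i .
\]
By Lemma \ref{lem:moments}, $Z$ converges in distribution to a centered Gaussian vector $(Y_1,Y_2)$ with
\[
\operatorname{Var}Y_1=:\gamma>0,\qquad \operatorname{Var}Y_2=A''(\ks)=:I,\qquad \operatorname{Cov}(Y_1,Y_2)=1-2\ks^2=:b .
\]
The definition of $\kappa$ and \eqref{eq:lln} give $\sqrt d(\kappa-\ks)=Z_1+o_P(1)$. By Taylor's theorem,
\begin{align*}
\sum_i\log\frac{\nu_\kappa(s_i,r_i)}{\nu_{\ks}(s_i,r_i)}
&=(\kappa-\ks)\sum_iV_i-d\big(A(\kappa)-A(\ks)\big)\\
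&=Z_1Z_2-IZ_1^2/2+o_P(1).
\end{align*}
Therefore
\begin{equation}\label{eq:Lambda}
\Lambda=2\ks^2\exp\big(Z_1Z_2-IZ_1^2/2\big)+o_P(1).
\end{equation}
Given $Y_1$, the variable $Y_2$ is Gaussian with mean $bY_1/\gamma$ and variance $I-b^2/\gamma$. Hence
\[
\E\exp\big(Y_1Y_2-IY_1^2/2\big)=\E\exp\Big(\frac{(2b-b^2)Y_1^2}{2\gamma}\Big)=\frac1{|1-b|}=\frac1{2\ks^2}.
\]
The limit in distribution of $\Lambda$ thus has mean one. Together with $\E_\Q\Lambda\le1$ and Fatou's lemma, this gives $\E_\Q\Lambda\to1$. For nonnegative variables, convergence in distribution together with convergence of the means to the mean of the limit implies uniform integrability.

(ii) The variable $q$ has mean $d/(n+1)$, and its variance is at most $1/d$ times its squared mean. So $nq/d\to1$ in probability. The lower bound on $\sigma$ follows from \eqref{eq:lln} and the right side of \eqref{eq:Fbounds}. If $n\gg d$, then $q\to0$. Since $F(\kappa,\sigma_0)\to F(\ks,\sigma_0)>0$ for each fixed $\sigma_0>0$, monotonicity gives $\sigma\to0$ in probability. The two bounds in \eqref{eq:Fbounds} are then asymptotically equal.

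(iii) By (ii), $d\sigma^2\to0$ and $dh^2\to0$, so $R\to1$ in probability by \eqref{eq:Rbounds}. The variable $(\Lambda-\Lambda R)_+$ is at most $\Lambda$ and tends to zero in probability. By (i), its mean tends to zero. Consequently
\[
\E_\Q|\Lambda R-\Lambda|=\PP(\F)-\E_\Q\Lambda+2\,\E_\Q(\Lambda-\Lambda R)_+\le o(1).
\]

(iv) By passing to subsequences, we may assume either that $n>d^2$ for all $d$ or that $n\le d^2$ for all $d$. In the first case the claim follows from (i) and (iii).

Suppose $n\le d^2$. Since $\hh\hu$ is a convex combination of the $z_i$, the angle $\theta$ of $\hu$ satisfies
\[
\|z_1\|\cos\theta\ge\hh\cos\theta\ge\min_i\ip{w_*}{z_i}>0.
\]
Each of the events $\{\|z_1\|>d\}$ and $\{\min_i\ip{w_*}{z_i}<d^{-3}\}$ has probability at most $1/d$. Thus $\PP(\cos\theta<d^{-4})\le2/d$. Put $R'=R\,\ind\{\cos\theta\ge d^{-4}\}$. By Lemma \ref{lem:exact}, every set $A$ of configurations satisfies
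\begin{equation}\label{eq:trunc}
\big|\PP(\F\cap A)-\E_\Q[\Lambda R'\,\ind_A]\big|\le2/d .
\end{equation}
Treating $\theta\le\pi/4$ and $\theta>\pi/4$ separately in \eqref{eq:Rbounds}, we find
\begin{equation}\label{eq:Rprime}
R'\le\sqrt2\,e^{-(d-1)\theta^2/6}+d^4e^{-(d-1)\pi^2/96}.
\end{equation}
So $R'\le2$ for large $d$, and the claim follows from (i).
\end{proof}

Part (iv) transfers $o_P$ and $O_P$ statements about the configuration from $\Q$ to $\PP$ on the event $\F$. We use this without further comment.

\begin{proof}[Proof of Theorem \ref{thm:facet}]
By Lemma \ref{lem:null}, the probability in question is $\PP(\F)$. The case $x=0$, including the formulas for $\hh$ and $\theta$, follows from Lemma \ref{lem:contig}.

Let $x>0$, so that $n\le d^2$ for large $d$. Values $n<d$ can occur infinitely often only if $x=\infty$, and for them $\F$ is empty. We may thus assume $n\ge d$. By \eqref{eq:trunc}, the bound $R'\le2$ and Lemma \ref{lem:contig}(i), it suffices to show that $R'\to\exp(-\pi x/(4G_*^2))$ in $\Q$-probability.

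If $x=\infty$, Lemma \ref{lem:contig}(ii) gives $d\theta^2\to\infty$, and $R'\to0$ by \eqref{eq:Rprime}.

If $x<\infty$, then $d\sigma^2\to x/(cG_*)^2=\pi x/(2G_*^2)$. Put $m=\kappa^2/2+\varphi(\kappa)/G(\kappa)$. By \eqref{eq:dF}, uniformly for $\kappa$ near $\ks$,
\[
\partial_\sigma F=cG(\kappa)\big(1-m\sigma^2+O(\sigma^4)\big),\qquad
F=cG(\kappa)\,\sigma\big(1-m\sigma^2/3+O(\sigma^4)\big).
\]
It follows that
\[
\log R=d\sigma^2\Big(\frac m3-\frac{1+\kappa^2}2\Big)+O(\sigma^2+d\sigma^4).
\]
By \eqref{eq:kappa}, $m\to3\ks^2/2$. Hence $\log R=-d\sigma^2/2+o_P(1)$. Since $R'=R$ with probability tending to one, the proof is complete.
\end{proof}

\begin{applemma}\label{lem:bary}
(i) For a fixed unit vector $a\in\R^{d-2}$, each of $W^{-1}a$ and $W^{-T}a$ is distributed as a uniform unit vector divided by an independent copy of $\chi$. Also $\E\|W^Ta\|^2=d$.

(ii) For the configuration \eqref{eq:config}, put $\alpha=s/\|s\|_1$ and define $B:\R^{d-1}\to\R^d$ by
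\[
By=\frac{y_1t}{\|t\|^2}+OW^{-T}\Big(y_\perp-\frac{y_1\zeta}{\|t\|}\Big).
\]
Let $\delta_1,\dots,\delta_d$ be the standard basis of $\R^d$, and let $\rho$ be the distance from $0$ to the boundary of $\Delta$. Then
\[
J(y)=\ip{\one}{By}+\max_i\frac{-(By)_i}{\alpha_i},\qquad
\frac1\rho=\max_i\frac{\|B^T(\delta_i-\alpha_i\one)\|}{\alpha_i}.
\]
\end{applemma}

\begin{proof}
(i) The law of $W$ is invariant under transposition and under orthogonal maps on either side. So we may take $a$ to be the first basis vector, and the direction of $W^{-T}a$ is uniform and independent of its length. This length is $1/D$, where $D$ is the distance from the first column of $W$ to the span of the others.

For a Gaussian matrix, $D$ is the absolute value of a standard Gaussian variable, independent of the other columns. The absolute determinant is $D$ times a function of those columns. After weighting by $\det(W)^2$, the density of $D$ is proportional to $D^2e^{-D^2/2}$, which is the density of $\chi$.

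The weight is homogeneous of degree two in each row. A row of $W$ therefore has squared length distributed as a chi-square variable with $(d-2)+2$ degrees of freedom. This gives $\E\|W^Ta\|^2=d$.

(ii) Direct multiplication gives $\Xi^TBy=y$ and $\Xi^T\alpha=0$. The barycentric coordinates of $y$ in $\Delta$ are therefore
\[
\alpha_i+(By)_i-\alpha_i\ip{\one}{By}=\alpha_i+\ip{B^T(\delta_i-\alpha_i\one)}{y},\qquad i=1,\dots,d .
\]
The simplex is the set on which all of them are nonnegative. Both formulas follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauge}]
We work under $\Q$. The vectors $y$, $s$ and $t$ are independent of $(\zeta,W)$. We have $\ip{y_\perp}{\zeta}=O_P(1)$, and $\|\zeta\|^2/\|t\|^2\to\ks^{-2}$ by \eqref{eq:lln}. Hence
\[
\ell:=\Big\|y_\perp-\frac{y_1\zeta}{\|t\|}\Big\|=|y|_*+o_P(1)=1+o_P(1).
\]
Let $g\in\R^d$ be standard Gaussian, and take $g$ and $\chi$ independent of each other and of everything else. Let $\Pi=OO^T$. By Lemma \ref{lem:bary}(i), the joint law of $(s,r,By)$ is unchanged if we set
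\[
By=\frac{y_1t}{\|t\|^2}+\frac{\ell}{\chi}\cdot\frac{\Pi g}{\|\Pi g\|}.
\]
The vector $g-\Pi g$ is a combination of $s/\|s\|$ and $t/\|t\|$ with standard Gaussian coefficients. By \eqref{eq:lln}, both $\|g-\Pi g\|_\infty$ and $\sqrt d\,\|t\|_\infty/\|t\|^2$ tend to zero in probability. Therefore
\[
By=\frac{1+o_P(1)}{\chi\sqrt d}\,(g+\varepsilon),\qquad \|\varepsilon\|_\infty=o_P(1),
\]
where the factor $1+o_P(1)$ is a scalar. Also $|\ip{\one}{By}|\le\sqrt d\,\|By\|=O_P(\sqrt d)$. Lemma \ref{lem:bary}(ii), \eqref{eq:lln} and \eqref{eq:small} now give
\begin{equation}\label{eq:JM}
\frac{J(y)}{d^{3/2}}=\frac{1+o_P(1)}{2\ks\chi}\,M+o_P(1),\qquad M=\max_i\frac{-g_i}{d\,s_i}.
\end{equation}

It remains to find the joint limit of $M$ and the vector $Z$ in \eqref{eq:Lambda}. Fix $m>0$ and let $D=\{-g_1>md\,s_1\}$. By dominated convergence,
\[
d\,\Q(D)\to\frac{f_0\,\E(-g_1)_+}{m}=\frac{\mu}{m},\qquad \mu:=\frac{\Phi(\ks)}{\sqrt{2\pi}\,G_*}.
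\]
For $\lambda\in\R^2$, the Cauchy--Schwarz inequality gives
\[
\E_\Q\big[|e^{\mathrm i\ip{\lambda}{X_1}/\sqrt d}-1|\,\ind_D\big]
\le\frac{\|\lambda\|}{\sqrt d}\,\E_\Q\big[\|X_1\|^2\ind_D\big]^{1/2}\,\Q(D)^{1/2}=o(1/d).
\]
Let $S$ be the covariance matrix of $X_1$. The triples $(s_i,r_i,g_i)$ are independent, so
\[
\E_\Q\big[e^{\mathrm i\ip{\lambda}{Z}}\ind\{M\le m\}\big]
=\Big(1-\frac{\lambda^TS\lambda}{2d}-\frac{\mu}{md}+o(1/d)\Big)^d
\to e^{-\lambda^TS\lambda/2}\,e^{-\mu/m}.
\]
Thus $(Z,M,\chi)$ converges in distribution to a triple with independent components, and the limit of $M$ has distribution function $e^{-\mu/m}$ on $(0,\infty)$. By \eqref{eq:JM},
\[
\Q\big(J(y)\le jd^{3/2}\big)\to\E\exp\Big(-\frac{\mu}{2\ks j\chi}\Big).
\]
By \eqref{eq:Lambda}, the pair $(\Lambda,J(y)/d^{3/2})$ also converges to a pair with independent components. Since $\Lambda$ is uniformly integrable and its limit has mean one, weighting by $\Lambda$ gives the same limit.
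\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Write $\tau=\tau_N(u)$. By \eqref{eq:densN}, the two laws have densities
\begin{align*}
p_0&=p(u,h,\Xi)\,\ind\{0\in\inte\conv\{\xi_i\}\},\\
p_N&=p(u,h,\Xi+h\one\tau^T)\,\ind\{0\in\inte\conv\{\xi_i\}\}.
\end{align*}
Translating all the rows does not change $\det[\one,\Xi]$. So wherever $p_0>0$,
\[
\frac{p_N}{p_0}=\exp\Big(-h\ip{\tau}{\Xi^T\one}-\frac{dh^2\|\tau\|^2}2\Big)\prod_{i=1}^d\ind\{r_i+h\tau_1>0\},
\]
where $r_i=t_i+h\cot\theta$. Under $\Q$, by \eqref{eq:config}, \eqref{eq:lln} and Lemma \ref{lem:bary}(i),
\[
\|\Xi^T\one\|\le\sqrt d\,\|t\|+\sqrt d\,\|\zeta\|+\|W^TO^T\one\|=O_P(d).
\]
By \eqref{eq:small}, $\max_ir_i^{-1}=O_P(d)$. Both estimates transfer to $\PP$ on $\F$. There we also have $d\,\hh\,\|\tau_N(\hu)\|\to0$ in probability, by Theorem \ref{thm:facet} and the hypothesis. Hence $p_N/p_0\to1$ in probability, and
\[
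\int\min(p_0,p_N)=\E\big[\ind_\F\min(1,p_N/p_0)\big]\to1 ,
\]
where the integral includes the law of $w_*$. Each density has mass at most one. So both masses tend to one, and $\int|p_0-p_N|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Regard $T$ as a function of $(w_*,u)$, and write $\tau_{N'}(u)-\tau_N(u)=Ty$ with $|y|_*=1$. When $T=0$, take $y=\ks e$.

(i) By Lemma \ref{lem:shift}, $\PP(\F_N)\to1$. On $\F_N$, the vector $u$ is the only $N$-optimal direction. By \eqref{eq:densN}, almost surely $N'$ is differentiable at $u$ and $h\tau_{N'}(u)$ is not on the boundary of $\Delta(u)$. By Lemma \ref{lem:kkt}, the norms agree if and only if
\[
hTy\in\Delta(u)-h\tau_N(u),
\]
and in that case $u$ is also the only $N'$-optimal direction. This condition depends only on the recentered configuration. Lemma \ref{lem:shift} therefore gives
\[
\PP(N\text{ and }N'\text{ agree})=\PP\big(\F\cap\{\hh\,TJ(y)\le1\}\big)+o(1).
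\]
Now write
\[
\hh\,TJ(y)=\frac{n\hh}{d}\cdot\frac{Td^{5/2}}{n}\cdot\frac{J(y)}{d^{3/2}} .
\]
The first factor tends to $\ks/(cG_*)$ by Theorem \ref{thm:facet}, and the second tends to $x$. By Lemmas \ref{lem:exact}, \ref{lem:contig}(iii) and \ref{lem:gauge}, the third converges in distribution to a continuous law on $(0,\infty)$. This settles the cases $x=0$ and $x=\infty$. Otherwise, take $j=cG_*/(\ks x)$ in Lemma \ref{lem:gauge}. Since $c\sqrt{2\pi}=2$, the limit is
\[
\E\exp\Big(-\frac{\Phi(\ks)\,x}{4G_*^2\,\chi}\Big)=\Psi(x).
\]

(ii) Here $T>0$ with probability tending to one. By Lemma \ref{lem:null}, the probability of agreement outside $\F$ tends to zero. As $\F$ is empty for $n<d$, we may assume $n\ge d$.

Choose $\varepsilon_d\to0$ so slowly that $\PP(\varepsilon_dTd^{5/2}/n>1)\to1$. Lemmas \ref{lem:contig}(ii) and \ref{lem:gauge} give $\Q(hJ(y)\le\varepsilon_dd^{5/2}/n)\to0$. By Lemma \ref{lem:contig}(iv), the same holds under $\PP$ on $\F$. Hence $\PP(\F\cap\{\hh\,TJ(y)\le1\})\to0$, and Lemma \ref{lem:kkt}(i) completes the proof.
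\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radius}]
Outside $\F$ we have $\rho=0$ almost surely, so we may assume $n\ge d$. By Lemma \ref{lem:contig} and Theorem \ref{thm:facet}, it suffices to prove that $\rho=O_P(d^{-2})$ and $1/\rho=O_P(d^2)$ under $\Q$.

For $a\in\R^d$,
\[
B^Ta=\Big(\frac{\ip{t}{a}}{\|t\|^2}-\frac{\ip{\zeta}{W^{-1}O^Ta}}{\|t\|},\ \ W^{-1}O^Ta\Big).
\]
Let $a$ be a function of $(s,r)$. Since $\E\chi^{-2}=1$, Lemma \ref{lem:bary}(i) gives
\begin{align*}
\E_\Q\big[\|B^Ta\|^2\mid s,r\big]
&=\frac{\ip{t}{a}^2}{\|t\|^4}+\big(1+\|t\|^{-2}\big)\|O^Ta\|^2\\
&\le\big(1+\|t\|^{-2}\big)\|a\|^2 .
\end{align*}
Put $a_i=\delta_i-\alpha_i\one$. We have $\|O^T\delta_i\|^2=1-s_i^2/\|s\|^2-t_i^2/\|t\|^2$, and $\max_i\|\alpha_i\one\|=o_P(1)$ by \eqref{eq:lln}. So $\|a_i\|$ and $\|O^Ta_i\|$ both tend to one in probability, uniformly in $i$.

Bounding the maximum in Lemma \ref{lem:bary}(ii) by a sum and using \eqref{eq:small}, we obtain
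\[
\E_\Q[\rho^{-2}\mid s,r]\le(1+o_P(1))\,\|s\|_1^2\sum_is_i^{-2}=O_P(d^4).
\]
The conditional Markov inequality gives $1/\rho=O_P(d^2)$.

For the other bound, let $i$ minimize $s_i$. Then $\alpha_i=O_P(d^{-2})$ and $\rho\le\alpha_i/\|W^{-1}O^Ta_i\|$. Given $(s,r)$, the right side is distributed as $\alpha_i\chi/\|O^Ta_i\|$. Hence $\rho=O_P(d^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
(i) By Lemma \ref{lem:radius}, $\hh\sqrt{K^2-1}<\rho$ with probability tending to one. Assume this, and let $a\|\cdot\|\le N\le Ka\|\cdot\|$. Every subgradient $g$ of $N$ at $\hu$ satisfies $\|g\|\le Ka$ and $\ip{g}{\hu}=N(\hu)\ge a$. Hence
\[
\|g/N(\hu)-\hu\|^2=\|g\|^2/N(\hu)^2-1\le K^2-1 ,
\]
and Lemma \ref{lem:kkt}(ii) applies.

(ii) By Lemma \ref{lem:radius}, $\rho<\hh\sqrt{K^2-1}$ with probability tending to one. In that case there is a vector $\tau\perp\hu$ with $\|\tau\|<\sqrt{K^2-1}$ and $\hh\tau\notin\Delta(\hu)$. Put $\lambda=K/\|\hu+\tau\|>1$ and
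\[
N(w)=\max\big\{\|w\|,\ \lambda|\ip{\hu+\tau}{w}|\big\}.
\]
This norm has distortion at most $K$. It is linear near $\hu$, with tilt $\tau$. By Lemma \ref{lem:kkt}(i), $\hu$ is not $N$-optimal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ada}]
We use Theorems 3.1 and 3.2 of \citet{qian19} in the following form. Suppose that the data are separable, that $\nabla\mathcal L$ is $\beta$-Lipschitz, and that $\eta<2\sqrt\epsilon/\beta$. Then each $b_j(k)$ has a finite limit $b_j$, and $w(k)/\|w(k)\|$ converges to the optimal direction of the norm $N(w)=(\sum_jb_jw_j^2)^{1/2}$.

The Hessian of $\mathcal L$ is at most $\frac1{4n}\sum_ix_ix_i^T$. Since $n\gg d$, we may take $\beta=1$ with probability tending to one. Write $g_j(k)=\partial_j\mathcal L(w(k))$ and $b_j(-1)=\sqrt\epsilon$. Smoothness and $\eta\le b_j(k)$ give
\[
\mathcal L(w(k))-\mathcal L(w(k+1))\ge\frac\eta2\sum_j\frac{g_j(k)^2}{b_j(k)}\ge\frac\eta2\sum_j\big(b_j(k)-b_j(k-1)\big).
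\]
Summing over $k$ yields $\sum_j(b_j-\sqrt\epsilon)\le2\log2/\eta$.

The tilt $\tau_N(\hu)$ is the projection onto $\hu^\perp$ of the vector with entries $(b_j-\sqrt\epsilon)\hu_j/N(\hu)^2$. Since $N(\hu)^2\ge\sqrt\epsilon$,
\[
\|\tau_N(\hu)\|\le\frac{2\log2}{\eta\sqrt\epsilon}\,\|\hu\|_\infty .
\]
We always have $\|\hu\|_\infty\le1$, and for a uniform teacher $\|\hu\|_\infty=O_P(\sqrt{\log d/d})$. Under either hypothesis, Lemma \ref{lem:radius} gives $\hh\|\tau_N(\hu)\|<\rho$ with probability tending to one. By Lemma \ref{lem:kkt}(ii), the $N$-optimal direction is then $\hu$.
\end{proof}

\end{document}
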